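# Testing the length of memory of stationary symmetric stable random fields with unknown index of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much long memory can be detected from one realization of a stationary symmetric $\alpha$-stable random field on $\mathbb Z^d$ when $\alpha$ is unknown. Alternatives are graded by the exponent $p\in[0,d]$ of a bound on their block maxima. For ergodic alternatives, a consistent test of given positive level exists if and only if $p<d$. For general alternatives, it exists if and only if $p\le\alpha d/2$. The smaller threshold applies even to mixing alternatives if the size of the test must tend to zero. Our test uses a finite sample upper confidence bound for $\alpha$ that is valid for every stationary symmetric stable field. No consistent lower confidence bound exists, even for mixing fields.

*Keywords:* Long range dependence; stationary S$\alpha$S random field; nonsingular group action; block maxima; hypothesis testing; sub-stable field.

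*AMS classification:* 60G10; 60G52; 60G60; 62M07; 37A40.

## 1. Introduction and Preliminaries

A random field $X=\{X_t:t\in\mathbb Z^d\}$ is *symmetric $\alpha$-stable* (S$\alpha$S) if all finite linear combinations of its coordinates are S$\alpha$S. In this paper, a *stable field* is a non-zero stationary S$\alpha$S field whose index $\alpha$ lies in $(0,2)$.

A stable field has no covariance function, so its memory has to be measured in some other way. Samorodnitsky [22] proposed an ergodic theoretic criterion. By Rosiński [15, 16], we can write
$$
X_t\stackrel d=\int_E f_t\,dM,\qquad f_t=c_t\Big(\frac{dm\circ\phi_t}{dm}\Big)^{1/\alpha}f\circ\phi_t ,
$$
where $M$ is an S$\alpha$S random measure with control measure $m$, $f\in L^\alpha(m)$, $\{\phi_t\}$ is a nonsingular $\mathbb Z^d$-action and $\{c_t\}$ is a $\pm1$-valued cocycle. The action is *conservative* if no set of positive measure has pairwise disjoint translates. We say that $X$ has *long memory* if the action is conservative, and *short memory* otherwise.

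This dichotomy is visible in the block maxima. Put $Box(n)=\{-n,\dots,n\}^d$, $N=N_n=(2n+1)^d$, and
$$
M_n=\max_{t\in Box(n)}|X_t|,\qquad b_n=b_n(X)=\int_E\max_{t\in Box(n)}|f_t|^\alpha\,dm .
$$
By [22] for $d=1$, and [18, Proposition 4.1 and Theorem 4.3] in general, $b_n/N$ converges to a limit $K^\alpha$ which is positive exactly when $X$ has short memory. In that case
$$
N^{-1/\alpha}M_n\Rightarrow C_\alpha^{1/\alpha}KZ_\alpha , \tag{1.1}
$$
where $Z_\alpha$ is standard Fréchet and $C_\alpha=(\int_0^\infty x^{-\alpha}\sin x\,dx)^{-1}$.

We also need the positive–null decomposition ([23]; [25, Corollary 3.3 and Theorem 4.1]). In law, $X=X^{\rm pos}+X^{\rm null}$, where the summands are independent stationary S$\alpha$S fields and $X^{\rm null}$ is weakly mixing. The field $X$ is ergodic if and only if $X^{\rm pos}=0$. The word *mixing* is always meant in the sense of ergodic theory.

Bhattacharya and Roy [1] asked whether long memory can be detected from data. They constructed a test from the ratio of two block maxima, and proved its consistency against a class of fields whose maxima are polynomially smaller than in (1.1). Their statistic contains a power of $n$ with exponent proportional to $1/\alpha$. It therefore requires the value of $\alpha$, or an estimate with error $o(1/\log n)$.

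The difficulty goes beyond this particular statistic. Small maxima can be caused by long memory or by lighter tails, and one realization has to separate the two explanations. This leads to the following question: *which long memory fields can be detected when the index is unknown?* Accordingly, we consider
$$
H_0:\ X\text{ has short memory}\qquad\text{against}\qquad H_1:\ X\text{ has long memory},
$$
where $X$ ranges over the stable fields of all indices.

A *test* is a sequence of measurable functions $\chi_n$ of $(X_t)_{t\in Box(n)}$ with values in $[0,1]$, giving the probability of rejecting $H_0$. It has *level $\beta$* on a family of fields if $\limsup_n\mathbf E\chi_n\le\beta$ for every member. It is *consistent* against a family if $\mathbf E\chi_n\to1$ for every member. No uniformity is required.

An *envelope* is a sequence $e_n\ge1$ with $e_n=o(n^d)$. Its exponent, and the associated class of alternatives, are
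$$
p=\liminf_{n\to\infty}\frac{\log e_n}{\log n}\in[0,d],\qquad
\mathcal A(\alpha,e)=\{X\text{ a stable field of index }\alpha:\ b_n(X)=O(e_n)\}.
$$
The exponent $p$ plays the role of the effective dimension in [18].

Our main result, Theorem 2.4, answers the question for every envelope. For ergodic alternatives, the polynomial gap $p<d$ assumed in [1] turns out to be necessary and sufficient. Without ergodicity, the condition becomes $p\le\alpha d/2$. Between these thresholds there is a consistent test against the ergodic alternatives at every level $\beta>0$, but none at level $0$.

The closest earlier work is [1]. Estimators of $\alpha$ are available in particular stable models, ergodic [10] and non-ergodic [6]. Other notions of long memory for stable and max-stable processes are studied in [8, 12]. General criteria for the existence of consistent tests appear in [3, 11, 21]. Impossibility proofs by successive approximation are familiar in that literature (see [20, 26]), and one-sided inference arises in other nonparametric problems [4]. Our lower bounds follow this pattern. The main work is to construct the approximations inside the class of $\alpha$-stable fields, while controlling both the maxima and the mixing.

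Section 2 presents the test and the main results. Section 3 gives examples, and Section 4 contains the proofs.

## 2. Proposed Large Sample Test and Its Optimality

For $j\ge1$, let $Q_n(j)$ be the $\lceil N2^{-j}\rceil$-th largest of the numbers $|X_t|$, $t\in Box(n)$. In particular, $Q_n(1)$ is their median. For $\beta\in(0,1)$, define
$$
\bar\alpha_n(\beta)=\min\Big\{2,\ \min_{2\le j\le\lceil\log_2N\rceil}\frac{\log(2^{j+7}j^2\beta^{-3})}{\log(Q_n(j)/Q_n(1))}\Big\},
$$
where a fraction with denominator zero is $+\infty$.

**Theorem 2.1.** *For every stable field, every $n\ge1$ and every $\beta\in(0,1)$,*
$$
\mathbf P(\alpha\le\bar\alpha_n(\beta))\ge1-\beta .
$$
*If $X^{\rm null}\neq0$, then also $\limsup_n\bar\alpha_n(\beta)\le\alpha$ almost surely.*

Under $H_0$, the variable $M_n^\alpha$ is of order $N$. Replacing $\alpha$ by its upper confidence bound gives the scale invariant statistic
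$$
T_n=\frac1N\Big(\frac{M_n}{Q_n(1)}\Big)^{\bar\alpha_n(\beta)} .
$$
We reject $H_0$ when $T_n<1/\log N$.

**Theorem 2.2.** *This test has level $\beta$ on all of $H_0$. Suppose that $b_n(X)=O(n^p)$, and that either*

*(a) $p<d$ and $X^{\rm null}\ne0$, or*

*(b) $p<\alpha d/2$.*

*Then, almost surely, the test rejects $H_0$ for all large $n$.*

The next theorem applies to every test. Note that finitely dependent stable fields are mixing and have short memory.

**Theorem 2.3.** *Fix $\alpha\in(0,2)$, an envelope $e$ with exponent $p$, and a test $(\chi_n)$.*

*(a) Let $p=d$, $\beta\in[0,1)$ and $\alpha<\gamma_0\le2$. Suppose that the test has level $\beta$ on the finitely dependent stable fields with index in $(\alpha,\gamma_0)$. Then some mixing $X\in\mathcal A(\alpha,e)$ satisfies $\liminf_n\mathbf E\chi_n(X)\le\beta$.*

*(b) Let $p>\alpha d/2$ and $0<\gamma_0<2$. Suppose that the test has level $0$ on the short memory stable fields with index in $(\gamma_0,2)$. Then some mixing $X\in\mathcal A(\alpha,e)$ satisfies $\liminf_n\mathbf E\chi_n(X)=0$.*

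We can now state the detection boundary.

**Theorem 2.4.** *Fix $\alpha\in(0,2)$ and an envelope $e$ with exponent $p$. In each row below, there is a test of the given level on the given null family, consistent against the given members of $\mathcal A(\alpha,e)$, if and only if the condition in the last column holds.*

| | Null family | Level | Members of $\mathcal A(\alpha,e)$ | Condition |
|---|---|---|---|---|
| (i) | all of $H_0$ | $0<\beta<1$ | ergodic | $p<d$ |
| (ii) | ergodic fields in $H_0$ | $0\le\beta<1$ | ergodic | $p<d$ |
| (iii) | all of $H_0$ | $0$ | ergodic | $p\le\alpha d/2$ |
| (iv) | either of these families | $0\le\beta<1$ | all | $p\le\alpha d/2$ |

*The conditions are unchanged if "ergodic" is replaced by "mixing".*

Theorem 2.3 also limits what can be learned about $\alpha$ itself.

**Corollary 2.5.** *Let $\hat\alpha_n$ be a function of $(X_t)_{t\in Box(n)}$.*

*(a) Suppose that $\hat\alpha_n$ is a consistent estimator of the index on the finitely dependent stable fields. For every $\alpha\in(0,2)$ and every sequence $r_n\to0$, some mixing stable field of index $\alpha$ satisfies*
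$$\limsup_n\mathbf P(\hat\alpha_n>\alpha+r_n)=1 .$$
*In particular, no consistent lower confidence bound for the index has positive asymptotic coverage on all mixing fields.*

*(b) The estimator $\hat\alpha_n$ cannot be consistent both on all short memory stable fields and on all mixing stable fields.*

*Proof of Corollary 2.5.* Take $e_n=1+n^d/\log(n+1)$. For (a), apply Theorem 2.3(a) with $\beta=0$ to $\chi_n=\mathbf 1\{\hat\alpha_n\le\alpha+r_n\}$. For (b), fix $\alpha<\gamma_0<2$ and apply Theorem 2.3(b) to $\chi_n=\mathbf 1\{\hat\alpha_n<\gamma_0\}$. ∎

**Remark 2.6.** Each of the two classes in Corollary 2.5(b) admits a consistent estimator of its own. For short memory fields, (1.1) shows that $\log N/\log M_n$ is consistent. For ergodic fields, the ergodic theorem gives strong consistency of the classical estimator [14]
$$
\tilde\alpha_n=\log_2\frac{\log\hat c_n(2)}{\log\hat c_n(1)},\qquad \hat c_n(s)=\frac1N\sum_{t\in Box(n)}\cos(sX_t). \tag{2.1}
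$$
We set $\tilde\alpha_n=1$ when this expression is undefined.

**Remark 2.7.** The test of Theorem 2.2 depends only on $\beta$. The tests allowed in Theorems 2.3 and 2.4 may depend on the envelope and on the index of the alternatives. The constants in $\bar\alpha_n(\beta)$ are conservative, and we make no claim about power in small samples.

## 3. Important Classes of Alternatives

**Example 3.1.** The alternatives in [1] are those for which $M_n/d_n$ and $d_n/M_n$ are tight, where $d_n=n^{d/\alpha-\eta}L(n)$, $\eta>0$ and $L$ is slowly varying. The symmetry argument in the proof of [22, Theorem 4.1] gives
$$\mathbf P(M_n>x)\ge\tfrac12\big(1-\exp(-C_\alpha b_nx^{-\alpha})\big).$$
Thus tightness of $M_n/d_n$ alone implies $b_n=O(d_n^\alpha)$, and Theorem 2.2 applies whenever $X^{\rm null}\neq0$.

This covers the field in [1] generated by $x\mapsto x+i+j\sqrt2$. It also covers the fields of effective dimension less than $d$ whose effective action is not conservative. Indeed, both actions have a weakly wandering set of positive measure, so $X^{\rm null}\ne0$ by [25, Theorem 2.4]. The sub-Gaussian example of [1] is not ergodic, but $b_n=O((\log n)^{\alpha/2})$, so Theorem 2.2(b) applies.

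**Example 3.2.** Consider the mixing fields generated by products of null recurrent Markov chains [2, 17]. If the tails of the return times are regularly varying with exponents $-\theta_1,\dots,-\theta_d$, where $\theta_i\in(0,1)$, then $b_n=n^{d-\sum_i\theta_i+o(1)}$. Our test detects all these fields without knowing $\alpha$ or the $\theta_i$.

**Example 3.3.** Let $e_n=1+n^d\exp(-(\log n)^{0.99})$. By Theorem 2.3(a), no test of level $\beta<1$ detects all mixing fields in $\mathcal A(\alpha,e)$. The unknown index is the only cause. If $\alpha$ were known, rejecting when $M_n^\alpha<\sqrt{Ne_n}$ would give a consistent test of level $0$, by (1.1) and Lemma 4.2 below.

## 4. Proofs of Theorems 2.1–2.4

### 4.1. Preliminary lemmas

Let $Y$ be an S$\alpha$S family with spectral functions $g_t\in L^\alpha(m)$. For finitely supported $a$ and finite $T$, put
$$
\psi_Y(a)=\int\Big|\sum_ta_tg_t\Big|^\alpha dm,\qquad b(Y;T)=\int\max_{t\in T}|g_t|^\alpha dm,\qquad \rho(Y;s,t)=\int|g_sg_t|^{\alpha/2}dm .
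$$
Then $\mathbf Ee^{i\langle a,Y\rangle}=e^{-\psi_Y(a)}$. For stationary $Y$, we write $\rho_t(Y)=\rho(Y;0,t)$.

The integral of any even $\alpha$-homogeneous function of finitely many $g_t$ is an integral against the symmetric spectral measure. That measure is unique [24, Chapter 2], so these quantities depend only on the law of $Y$. They add over independent summands. We say that $Y$ has *unit scale* if $\int|g_t|^\alpha dm=1$ for all $t$, and that it is *nondegenerate* if $\psi_Y(a)>0$ for all $a\ne0$.

**Lemma 4.1.** *If $S$ is S$\alpha$S with unit scale, $x>0$ and $0<r<\alpha$, then*
$$
\mathbf P(|S|>x)\le4x^{-\alpha},\qquad \mathbf P(|S|\le x)\le x^{\alpha/2},\qquad \mathbf E|S|^r=C_r\Gamma(1-r/\alpha).
$$

*Proof.* First,
$$
\mathbf P(|S|>x)\le2\,\mathbf E\frac{S^2}{x^2+S^2}=2\int_0^\infty e^{-s}\big(1-e^{-(s/x)^\alpha}\big)ds\le2\Gamma(1+\alpha)x^{-\alpha}.
$$
Next write $S=\sqrt{2A}\,G$, where $G$ is standard normal, $A$ is independent of $G$, and $\mathbf Ee^{-\lambda A}=e^{-\lambda^{\alpha/2}}$. Then
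$$
\mathbf P(|S|\le x)\le\mathbf E\min\Big(1,\frac{x}{\sqrt{\pi A}}\Big)\le x^{\alpha/2}\,\mathbf E(\pi A)^{-\alpha/4}=\frac{\Gamma(3/2)\,x^{\alpha/2}}{\pi^{\alpha/4}\Gamma(1+\alpha/4)} .
$$
The denominator is at least $1$, because $u\mapsto\log(\pi^u\Gamma(1+u))$ is convex and has positive derivative at $0$. The moment formula follows by taking expectations in $|S|^r=rC_r\int_0^\infty(1-\cos sS)s^{-1-r}ds$. ∎

The next lemma is related to bounds in [9] and [22]. We need a constant that is uniform in the index.

**Lemma 4.2.** *Let $k\ge1$ be an integer and let $J\subset(0,2)$ be compact. There is $C=C(k,J)$ such that every S$\alpha$S vector $(Y_t)_{t\in T}$ with unit scale and $\alpha\in J$ satisfies*
$$
\mathbf P\Big(\max_{t\in T}|Y_t|>x\Big)\le C\big(b(Y;T)+|T|^{1/k}\big)x^{-\alpha},\qquad x>0 .
$$

*Proof.* Put $h=x/k$. Split $Y=Y'+Y''$ according to whether the jumps have supremum norm greater than $h$ or at most $h$. Then $\mathbf P(Y'\neq0)\le C_\alpha b(Y;T)h^{-\alpha}$.

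Each $Y''_t$ is symmetric and infinitely divisible. Its Lévy measure is carried by $[-h,h]$ and dominated by $\frac12\alpha C_\alpha|y|^{-1-\alpha}dy$. With $v=\alpha C_\alpha h^{-\alpha}/(2-\alpha)$, we obtain
$$\mathbf E\exp(\lambda Y''_t/h)\le\exp\big(v(\cosh\lambda-1)\big)\le\exp(ve^\lambda),\qquad\lambda>0 .$$
If $v<1$, the choice $e^\lambda=1/v$ gives $\mathbf P(|Y''_t|>kh)\le2e\,v^k$. This bound is trivial if $v\ge1$. Hence
$$
\mathbf P\Big(\max_t|Y''_t|>x\Big)\le\min(1,2e|T|v^k)\le(2e|T|)^{1/k}v .
$$
The constants are bounded for $\alpha\in J$. ∎

**Lemma 4.3.** *Let $T$ be finite, and let $Y^k$ be S$\alpha_k$S vectors in $\mathbb R^T$ with unit scale, where $\alpha_k\to\alpha\in(0,2)$. Then some subsequence converges weakly to an S$\alpha$S vector. If $Y^k\Rightarrow Y$, then $b$ and $\rho$ converge, and $\psi$ converges locally uniformly. If, moreover, $Y$ is nondegenerate, then the laws converge in total variation.*

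*Proof.* The symmetric spectral measures, taken on the unit sphere of the supremum norm, have mass at most $|T|$. Each of their limit points is the spectral measure of a weak limit point of $(Y^k)$. By uniqueness, $Y^k\Rightarrow Y$ implies convergence of the spectral measures. This gives the assertions about $b$, $\rho$ and $\psi$.

If $Y$ is nondegenerate, there is $c>0$ such that $\psi_{Y^k}(a)\ge c\|a\|^{\alpha/2}$ for $\|a\|\ge1$ and large $k$. The characteristic functions then converge in $L^1$. So the densities converge pointwise, and Scheffé's lemma applies. ∎

### 4.2. Proofs of Theorems 2.1 and 2.2

By scale invariance we may assume that $X$ has unit scale.

*Proof of Theorem 2.1.* We apply Markov's inequality to the number of observations on one side of a level, as in Rüger's inequality [19]. Together with Lemma 4.1, this gives
$$
\mathbf P(Q_n(1)\le x)\le2x^{\alpha/2},\qquad \mathbf P(Q_n(j)>x)\le2^{j+2}x^{-\alpha}.
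$$
Put $\beta_j=\beta/(2j(j-1))$, so that $\sum_{j\ge2}\beta_j=\beta/2$. With probability at least $1-\beta$, we have
$$Q_n(1)^\alpha>(\beta/4)^2\qquad\text{and}\qquad Q_n(j)^\alpha\le2^{j+2}/\beta_j\quad\text{for all }j\ge2 .$$
On this event $(Q_n(j)/Q_n(1))^\alpha\le2^{j+7}j^2\beta^{-3}$ for all $j\ge 2$, and hence $\alpha\le\bar\alpha_n(\beta)$.

For the second assertion, let $\mathcal I$ be the invariant $\sigma$-field of the pair $(X^{\rm pos},X^{\rm null})$. By the multiparameter ergodic theorem [25, Theorem 2.8], the proportion of $t\in Box(n)$ with $|X_t|>x$ converges almost surely to $\mathbf P(|X_0|>x\mid\mathcal I)$. Letting $x\downarrow0$ and $x\uparrow\infty$, we see that, for every stable field,
$$
0<\liminf_nQ_n(1)\le\limsup_nQ_n(1)<\infty\quad\text{almost surely}. \tag{4.1}
$$

Suppose that $X^{\rm null}\ne0$. Since $X^{\rm null}$ is weakly mixing and independent of $X^{\rm pos}$, the $\sigma$-field $\mathcal I$ agrees, modulo null sets, with the invariant $\sigma$-field of $X^{\rm pos}$. Independence and symmetry then give a constant $c>0$ such that
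$$
\mathbf P(|X_0|>x\mid\mathcal I)\ge\mathbf P(X^{\rm null}_0>x)>cx^{-\alpha},\qquad x\ge1 .
$$
Therefore $\liminf_nQ_n(j)\ge(c2^j)^{1/\alpha}$ almost surely, for every large $j$. Insert this and (4.1) into the definition of $\bar\alpha_n(\beta)$, and let first $n$ and then $j$ tend to infinity. We obtain $\limsup_n\bar\alpha_n(\beta)\le\alpha$. ∎

*Proof of Theorem 2.2.* On the event $\{\bar\alpha_n(\beta)\ge\alpha\}$ we have $T_n\ge M_n^\alpha/(NQ_n(1)^\alpha)$. Under $H_0$, the right side is bounded away from zero in probability, by (1.1) and (4.1). Thus $\mathbf P(T_n<1/\log N)\le\beta+o(1)$.

Now suppose that $b_n=O(n^p)$, and let $q>p$. Apply Lemma 4.2 with $d/k<q$ along $n=2^l$. The Borel–Cantelli lemma and monotonicity give $M_n^\alpha=O(n^q)$ almost surely. By (4.1),
$$
\limsup_n\frac{\log T_n}{\log n}\le\frac p\alpha\limsup_n\bar\alpha_n(\beta)-d\quad\text{almost surely}.
$$
The right side is negative in case (a) by Theorem 2.1, and in case (b) because $\bar\alpha_n(\beta)\le2$. ∎

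### 4.3. A diagonal construction

Fix $\alpha$, an envelope $e$ with exponent $p>0$, a test $(\chi_n)$ and $\beta\in[0,1)$. Multiplying $e$ by a constant, we may assume that $e_n>1$ for all $n\ge1$.

Let $\mathcal S$ be the set of laws of stationary S$\alpha$S fields with unit scale, equipped with weak convergence. It is compact and metrizable by Lemma 4.3. Define
$$
\mathcal G=\{X\in\mathcal S:\ b_n(X)<e_n\text{ for all }n\ge1,\text{ and }b_n(X)=O(n^q)\text{ for some }q<p\}.
$$
This set contains the field all of whose coordinates are equal. Continuity of each $b_n$ gives the following criterion.

> **(G)** Suppose that $X^k\to X\in\mathcal G$ in $\mathcal S$, and that each $X^k$ satisfies $b_n(X^k)=O(n^{q_k})$ for some $q_k<p$. If there is $n_0$ such that $b_n(X^k)<e_n$ for all $n\ge n_0$ and all $k$, then $X^k\in\mathcal G$ for large $k$.

In particular, (G) applies if $b_n(X^k)\le Ln^q$ for all $n\ge1$, with $L$ and $q<p$ independent of $k$.

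A *mask* is a $\sigma$-finite translation invariant measure $\mu$ on the non-empty subsets $\Lambda$ of $\mathbb Z^d$, with $\mu(0\in\Lambda)=1$. Given a stable field $X$ with unit scale, let $X^\mu$ have spectral functions $f_t\mathbf 1\{t\in\Lambda\}$ with respect to $m\otimes\mu$. Its exponent is $\int\psi_X(a\mathbf 1_\Lambda)\,\mu(d\Lambda)$, so it is stationary with unit scale. Moreover,
$$
\rho_t(X^\mu)=\rho_t(X)\,\mu(0,t\in\Lambda),\qquad b_n(X^\mu)\le b_n(X)\,\mu(\Lambda\cap Box(n)\ne\emptyset). \tag{4.2}
$$
The measure of the sets that meet a finite set $T$ without containing it is at most $\sum_{s,t\in T}(1-\mu(s,t\in\Lambda))$. Consequently, $X^\mu\to X$ along any sequence of masks for which $\mu(0,t\in\Lambda)\to1$ for every $t$.

We use two masks. The *cube mask* $\mu_R$ gives mass $1/N_R$ to each translate of $Box(R)$. It satisfies $\mu_R(0,t\in\Lambda)\to1$ as $R\to\infty$, and
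$$\mu_R(\Lambda\cap Box(n)\neq\emptyset)\le2^d\qquad\text{for }n\le R .$$

The *renewal mask* $\pi_\delta$, for $0<\delta<1$, comes from the construction in [2, 17]. Take the stationary $\sigma$-finite measure of a renewal set in $\mathbb Z$ whose interarrival time $\tau\ge1$ satisfies $\mathbf P(\tau>k)=\delta/k$ for $k\ge1$. Normalize it so that the sets containing $0$ have measure one. The sets meeting a given interval of $l$ integers then have measure
$$\sum_{k=0}^{l-1}\mathbf P(\tau>k)\le2+\log l .$$
The sets containing $0$ and $t$ have measure $u_{|t|}$, the renewal probability. We have $u_{|t|}\ge(1-\delta)^{|t|}$, and $u_{|t|}\to0$ as $|t|\to\infty$ by the renewal theorem, since $\mathbf E\tau=\infty$. Let $\pi_\delta$ be the image of the product of $d$ copies of this measure under the Cartesian product of sets.

If $Z\in\mathcal G$, then $b_n(Z^{\pi_\delta})\le b_n(Z)(2+\log(2n+1))^d$ for all $\delta$, and $Z^{\pi_\delta}\to Z$ as $\delta\to0$. By (G) and (4.2), for all small $\delta$,
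$$
Z^{\pi_\delta}\in\mathcal G,\qquad \rho_t(Z^{\pi_\delta})\le\rho_t(Z)\ \text{ for all }t,\qquad \lim_{|t|\to\infty}\rho_t(Z^{\pi_\delta})=0. \tag{4.3}
$$

Call $Z\in\mathcal G$ a *decoy* if it is nondegenerate and $\limsup_n\mathbf E\chi_n(Z)\le\beta$.

**Proposition 4.4.** *Suppose that, for every $X\in\mathcal G$ and $\delta>0$, every neighbourhood of $X$ contains a decoy $Z$ with $\rho_t(Z)\le\rho_t(X)+\delta$ for all $t$. Then there is a mixing $X\in\mathcal S$ such that $b_n(X)\le e_n$ for all $n\ge 1$ and $\liminf_n\mathbf E\chi_n(X)\le\beta$.*

*Proof.* Start with any $X^0\in\mathcal G$, $D_0=\mathcal S$ and $n_0=0$. Suppose that $X^{k-1}\in\mathcal G$ lies in the interior of a closed set $D_{k-1}$. We make four choices.

1. Choose a decoy $Z$ in the interior of $D_{k-1}$ with $\rho_t(Z)\le\rho_t(X^{k-1})+2^{-k}$ for all $t$.
2. Choose $n_k>n_{k-1}$ with $\mathbf E\chi_{n_k}(Z)<\beta+1/k$.
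3. Choose a closed neighbourhood $D_k\subset D_{k-1}$ of $Z$ on which $\mathbf E\chi_{n_k}\le\beta+1/k$. This is possible by the total variation part of Lemma 4.3.
4. Set $X^k=Z^{\pi_\delta}$, with $\delta$ so small that (4.3) holds and $X^k$ lies in the interior of $D_k$.

Let $X$ be a limit point of $(X^k)$. It belongs to every $D_k$, so $\liminf_n\mathbf E\chi_n(X)\le\beta$. Continuity gives $b_n(X)\le e_n$, and also $\rho_t(X)\le\rho_t(X^k)+2^{-k}$ for all $t$ and $k\ge1$. Hence $\rho_t(X)\to0$ as $|t|\to\infty$.

This implies mixing (compare [5]). Indeed, $\big||x+y|^\alpha-|x|^\alpha-|y|^\alpha\big|\le C|xy|^{\alpha/2}$ for real $x,y$. For finitely supported $a,a'$, it follows that
$$
\big|\psi_X(a+a'_{\cdot-t})-\psi_X(a)-\psi_X(a')\big|\le C\sum_{u,v}|a_ua'_v|^{\alpha/2}\rho_{t+v-u}(X)\longrightarrow0 .
$$
The variables $e^{i\langle a,X\rangle}$ span a dense subspace of $L^2$, so $X$ is mixing. ∎

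### 4.4. Proof of Theorem 2.3(a)

Here the decoys are sub-stable fields [24, Section 3.8]. The key point is that the constant in the next lemma stays bounded as $\gamma\downarrow\alpha$.

**Lemma 4.5.** *Let $\alpha<\gamma\le\gamma_1<2$. Let $Y$ be a stationary S$\gamma$S field with unit scale, and let $A>0$ be independent of $Y$, with $\mathbf Ee^{-\lambda A}=e^{-\lambda^{\alpha/\gamma}}$. Then $Z=A^{1/\gamma}Y$ belongs to $\mathcal S$, $\psi_Z=\psi_Y^{\alpha/\gamma}$, and*
$$
b_n(Z)\le C\big(b_n(Y)+N^{1/2}\big)^{\alpha/\gamma},
$$
*where $C$ depends only on $\alpha$ and $\gamma_1$.*

*Proof.* Conditioning on $A$ gives the formula for $\psi_Z$. Since $\mathbf E|\langle a,Y\rangle|^\alpha=\psi_Y(a)^{\alpha/\gamma}\,\mathbf E|Y_0|^\alpha$, the variables $Y_t/(\mathbf E|Y_0|^\alpha)^{1/\alpha}$ are spectral functions for $Z$. Thus
$$
b_n(Z)=\frac{\mathbf E\max_{t\in Box(n)}|Y_t|^\alpha}{\mathbf E|Y_0|^\alpha}.
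$$
Integrate the bound of Lemma 4.2, with $k=2$ and $J=[\alpha,\gamma_1]$. The numerator is at most
$$C'\frac{\gamma}{\gamma-\alpha}\big(b_n(Y)+N^{1/2}\big)^{\alpha/\gamma},$$
where $C'$ depends only on $\alpha$ and $\gamma_1$. By Lemma 4.1, the denominator equals $C_\alpha\Gamma(1-\alpha/\gamma)$, which is at least $\frac12C_\alpha\gamma/(\gamma-\alpha)$. The factors $\gamma/(\gamma-\alpha)$ cancel. ∎

*Proof of Theorem 2.3(a).* We verify the hypothesis of Proposition 4.4. Fix $\gamma_1\in(\alpha,\gamma_0)$ and $X\in\mathcal G$. Choose $L$ and $q\in[d/2,d)$ such that $b_n(X)\le Ln^q$ for all $n\ge1$.

For $\gamma\in(\alpha,\gamma_1]$, let $X^{(\gamma)}$ be the S$\gamma$S field with spectral functions $\operatorname{sign}(f_t)|f_t|^{\alpha/\gamma}$. Its exponent is the integral of an even $\alpha$-homogeneous function of $(f_t)$. It is therefore determined by the law of $X$, and $X^{(\gamma)}$ is stationary. This field has unit scale, and has the same $b_n$ and $\rho_t$ as $X$. Put
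$$
Y=(X^{(\gamma)})^{\mu_R},\qquad Z=A^{1/\gamma}Y ,
$$
with $A$ as in Lemma 4.5. We shall choose $R=R(\gamma)$ below.

*Step 1: the test fails against $Z$.* Coordinates of $Y$ at distance greater than $2R$ have disjointly supported spectral functions, so $Y$ is finitely dependent. Given $A$, the field $Z$ is thus a finitely dependent stable field of index $\gamma$. Fatou's lemma gives $\limsup_n\mathbf E\chi_n(Z)\le\beta$.

If $a\neq0$, some translate of $Box(R)$ meets the support of $a$ in exactly one point. Hence $\psi_Y(a)>0$, and $Z$ is nondegenerate.

*Step 2: $Z$ stays below the envelope.* We have $b_n(Y)\le N$ for all $n$, and $b_n(Y)\le2^dLn^q$ for $1\le n\le R$. Lemma 4.5 gives
$$
b_n(Z)\le L'n^q\quad(1\le n\le R),\qquad b_n(Z)\le C(2N)^{\alpha/\gamma}\quad(n\ge1),
$$
where $L'$ and $C$ do not depend on $\gamma$ or $R$. Since $p=d$, there is $n_0$ such that $L'n^q<e_n$ for $n\ge n_0$. For the same reason, we can choose $R(\gamma)$ such that $C(2N)^{\alpha/\gamma}<e_n$ for all $n>R(\gamma)$, and such that $R(\gamma)\to\infty$ as $\gamma\downarrow\alpha$.

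Write $Y^\gamma,Z^\gamma$ for the resulting fields. Then $b_n(Z^\gamma)<e_n$ for all $n\ge n_0$ and all $\gamma$. By dominated convergence and the properties of the cube mask, $\psi_{Y^\gamma}\to\psi_X$ pointwise. Hence $Z^\gamma\to X$. By (G), $Z^\gamma$ is a decoy when $\gamma$ is close to $\alpha$.

*Step 3: control of $\rho_t$.* Since $\rho_t(Y^\gamma)\le\rho_t(X)$, it suffices to prove that
$$
\sup_t|\rho_t(Z^\gamma)-\rho_t(Y^\gamma)|\to0\qquad\text{as }\gamma\downarrow\alpha .
$$
Take any sequence of pairs $(\gamma,t)$ with $\gamma\downarrow\alpha$. By Lemma 4.3, along a subsequence, $(Y_0^\gamma,Y_t^\gamma)$ converges to an S$\alpha$S vector. Since $\psi_{Z^\gamma}=\psi_{Y^\gamma}^{\alpha/\gamma}$, the vector $(Z_0^\gamma,Z_t^\gamma)$ has the same limit. By Lemma 4.3 again, the difference of the two values of $\rho$ tends to zero along this subsequence. This proves the claim, and Proposition 4.4 completes the proof. ∎

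### 4.5. Proof of Theorem 2.3(b)

The index of the null fields is now bounded away from $\alpha$. However, for a test of level $0$, a decoy need only be absolutely continuous with respect to a mixture of null laws. The following lemma supplies the building block. It uses log-periodic Lévy densities, which also occur in Linnik's theory of identically distributed linear forms [7, Chapter 2].

**Lemma 4.6.** *Let $\alpha<\gamma<2$ and $0<\delta<1$. There are $\xi\in\mathcal S$ and a stationary S$\gamma$S field $\xi'$ such that the law of $\xi$ is absolutely continuous with respect to that of $\xi'$, and*
$$
\rho_t(\xi)\le\delta\quad(t\ne0),\qquad b_n(\xi)=O(n^{d\alpha/\gamma}).
$$

*Proof.* Fix $\kappa\in(\gamma,2)$. For bounded continuous $h\ge0$ on $\mathbb R$, let $\lambda_h$ be the symmetric infinitely divisible law with no Gaussian part and with Lévy measure $h(\log|x|)|x|^{-1-\kappa}dx$. It has all moments of order less than $\kappa$. Convolution adds the functions $h$. Dilation by $c>0$ replaces $h$ by $c^\kappa h(\cdot-\log c)$.

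*Step 1.* We find a non-zero trigonometric polynomial $h_0\ge0$ such that
$$
\Big(\int|x|^{\alpha/2}d\lambda_{h_0}\Big)^2<\frac\delta2\int|x|^\alpha d\lambda_{h_0}. \tag{4.4}
$$
Consider the compound Poisson law whose Lévy measure has mass $\epsilon$ at each of $\pm1$. Both moments in (4.4) are asymptotic to $2\epsilon$ as $\epsilon\to0$, so this law satisfies the inequality for some fixed small $\epsilon$.

Let $h_0(u)$ be the multiple of $\cos^{2k}(\pi u/\ell)$ with integral $\epsilon$ over a period. In the variable $u=\log|x|$, the Lévy measure on each half-line is $h_0(u)e^{-\kappa u}du$. As $k\to\infty$, it tends to the measure with mass $\epsilon e^{-\kappa j\ell}$ at $u=j\ell$, $j\in\mathbb Z$. As $\ell\to\infty$, the latter tends to mass $\epsilon$ at $u=0$.

Since $\gamma<\kappa<2$, both convergences hold against continuous functions bounded by a multiple of $\min(x^2,|x|^\gamma)$. So the laws converge weakly, with bounded moments of order $\gamma$. The moments of orders $\alpha/2$ and $\alpha$ therefore converge, and (4.4) holds for suitable $\ell$ and $k$.

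*Step 2.* The translates of $h_0$ span a finite dimensional space $\mathcal V$. Let $\mathcal K\subset\mathcal V$ be the closed convex cone they generate.

Given a random phase $U$, let $\eta$ be a field which, conditionally on $U$, is i.i.d. with law $\lambda_{h_0(\cdot-U)}$. For $\theta\in\{\alpha,\gamma\}$, consider the stationary S$\theta$S field with spectral functions $\eta_t$. Its LePage series [24, Section 3.10] is $\sum_ia_i\eta^{(i)}$. Here $a_i=(C_\theta/\Gamma_i)^{1/\theta}$, the $\Gamma_i$ are unit rate Poisson arrival times, and the $(U_i,\eta^{(i)})$ are independent copies of $(U,\eta)$. The random signs can be omitted because $\eta$ is conditionally symmetric. Given all the $\Gamma_i$ and $U_i$, the sum is i.i.d. with law $\lambda_H$, where
$$
H=\sum_ia_i^\kappa\,h_0(\cdot-U_i-\log a_i)\in\mathcal K .
$$
This series converges because $\kappa>\theta$.

Suppose that $U$ is uniform on $[0,\ell]$. The phases $U_i+\log a_i$ modulo $\ell$ are then i.i.d. uniform and independent of the $\Gamma_i$. Thus $H$ is a strictly $(\theta/\kappa)$-stable vector in $\mathcal V$. Its support is $\mathcal K$, since the first terms of the series can approximate any finite positive combination of translates while the remainder is small. As $\mathcal K$ spans $\mathcal V$, the vector $H$ has a continuous density $w$.

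This density is positive on the interior $\mathcal K^\circ$ (compare [13]). To see this, let $x\in\mathcal K^\circ$. The open sets $\{w>0\}$ and $x-\{w>0\}$ are both dense in the non-empty open set $\mathcal K^\circ\cap(x-\mathcal K^\circ)$. Hence $(w*w)(x)>0$, and $w*w$ is a rescaling of $w$. It follows that the law of $H$ is equivalent to Lebesgue measure on $\mathcal K$.

*Step 3.* Let $\xi'$ be the field with $\theta=\gamma$ and uniform phase. Take independent fields $\xi^1,\xi^2$ with $\theta=\alpha$, the first with $U=0$ and the second with uniform phase. Normalize both to unit scale, and set
$$
\xi=(1-\delta/2)^{1/\alpha}\xi^1+(\delta/2)^{1/\alpha}\xi^2 .
$$
By (4.4), $\rho_t(\xi^1)<\delta/2$ for $t\ne0$, and so $\rho_t(\xi)\le\delta$. The bound on $b_n(\xi)$ follows from
$$\mathbf E\max_{t\in Box(n)}|\eta_t|^\alpha\le(N\,\mathbf E|\eta_0|^\gamma)^{\alpha/\gamma}.$$

Finally, $\xi$ is conditionally i.i.d. with law $\lambda_{H_1+H_2}$, where $H_1,H_2\in\mathcal K$ are independent and $H_2$ has a density. The law of $H_1+H_2$ is therefore absolutely continuous with respect to the law of the parameter $H$ of $\xi'$. The two fields are obtained from their parameters by the same probability kernel, which proves the lemma. ∎

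*Proof of Theorem 2.3(b).* We verify the hypothesis of Proposition 4.4 with $\beta=0$. Choose $\gamma\in(\max(\alpha,\gamma_0),2)$ such that $d\alpha/\gamma<p$. Let $X\in\mathcal G$, with $b_n(X)\le Ln^q$ for all $n\ge1$ and some $q\in[d\alpha/\gamma,p)$. Fix $\delta\in(0,1)$, and take $\xi,\xi'$ from Lemma 4.6.

*Step 1: the construction.* Let $R\ge2$. Approximate the spectral measure of $(X_t)_{t\in Box(R)}$ by a finitely supported measure, and rescale the coordinates slightly. By Lemma 4.3, we obtain finitely many vectors $g^j\in\mathbb R^{Box(R)}$ with the following property. If the $S_j$ are i.i.d. S$\alpha$S with unit scale, then $\sum_jg^jS_j$ has unit scale, and its values of $b(\cdot\,;T)$, $\rho(\cdot\,;s,t)$ and $\psi(a)$ are within $1/R$ of those of $X$. This holds for all $T,s,t$ in $Box(R)$, and for all $a$ supported there with $\|a\|_\infty\le R$.

Write each site uniquely as $t=(2R+1)[t]+\{t\}$, with $[t]\in\mathbb Z^d$ and $\{t\}\in Box(R)$. We call the sets on which $[t]$ is constant *cells*. Using independent copies $\xi^j$ of $\xi$, put
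$$
Y_t=\sum_jg^j_{\{t\}}\xi^j_{[t]} .
$$
This field has unit scale, and its law is invariant under $(2R+1)\mathbb Z^d$. If the $Y^s$ are independent copies of $Y$, then
$$
Z'_t=N_R^{-1/\alpha}\sum_{s\in Box(R)}Y^s_{t+s}
$$
defines a member of $\mathcal S$. Each of $\psi$, $b$ and $\rho$ for $Z'$ is the average over $s$ of the corresponding quantity for $Y$, shifted by $s$.

*Step 2: estimates for $Z'$.* A fixed finite set, shifted by $s$, lies in $Box(R)$ for a proportion of $s$ tending to one. Hence $Z'\to X$ as $R\to\infty$.

If $1\le n\le R$, the set $s+Box(n)$ meets at most $2^d$ cells. This gives $b_n(Z')\le2^{d+1}b_n(X)$. If $n>R$, the cells it meets have labels in $Box(\lfloor2n/R\rfloor)$, so
$$
b_n(Z')\le2\,b_R(X)\,b_{\lfloor2n/R\rfloor}(\xi)\le C_\delta R^q(n/R)^q .
$$
Thus $b_n(Z')\le L_\delta n^q$ for all $n\ge1$, with $L_\delta$ independent of $R$.

If $s$ and $s+t$ both lie in $Box(R)$, then $\rho(Y;s,s+t)\le\rho_t(X)+1/R$. If they lie in different cells, the Cauchy–Schwarz inequality gives
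$$\rho(Y;s,s+t)\le\delta\sum_j\big|g^j_{\{s\}}g^j_{\{s+t\}}\big|^{\alpha/2}\le\delta .$$
Hence $\rho_t(Z')\le\rho_t(X)+\delta+1/R$ for all $t$.

*Step 3: the decoy.* Let $W$ be an i.i.d. S$\gamma$S field with unit scale, and let $A$ be as in Lemma 4.5. Take $W$, $A$ and $Z'$ to be independent, and set
$$
Z=(1-1/R)^{1/\alpha}Z'+R^{-1/\alpha}A^{1/\gamma}W .
$$
The last term makes $Z$ nondegenerate. By Lemma 4.5, $b_n(A^{1/\gamma}W)=O(n^{d\alpha/\gamma})$. So $Z\to X$ as $R\to\infty$, and $Z\in\mathcal G$ for large $R$ by (G). Also $\rho_t(Z)\le\rho_t(X)+\delta+2/R$ for all $t$.

It remains to prove that $\mathbf E\chi_n(Z)\to0$. The field $(1-1/R)^{1/\alpha}Z'$ is a linear function of finitely many independent copies of $\xi$. Let $Z''$ be the same function of independent copies of $\xi'$, independent of $W$. Then $Z''$ is stationary and S$\gamma$S, and the law of $(1-1/R)^{1/\alpha}Z'$ is absolutely continuous with respect to that of $Z''$.

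For each $c>0$, we have $b_n(Z''+cW)\ge c^\gamma N$. Thus $Z''+cW$ has short memory, and $\chi_n(Z''+cW)\to0$ in probability. Absolute continuity preserves convergence in probability, so
$$
\mathbf E\chi_n\big((1-1/R)^{1/\alpha}Z'+cW\big)\to0 .
$$
Integrating over $c=R^{-1/\alpha}A^{1/\gamma}$ shows that $Z$ is a decoy. Since $\delta$ was arbitrary, Proposition 4.4 applies. ∎

### 4.6. Proof of Theorem 2.4

*Necessity.* Theorem 2.3(a) gives necessity in rows (i) and (ii), and Theorem 2.3(b) gives it in row (iii). These arguments also cover the versions with "mixing" in place of "ergodic".

For row (iv), suppose that $p>\alpha d/2$. Choose $\gamma\in(\alpha,2)$ with $d\alpha/\gamma<p$. The field $A^{1/\gamma}W$ above belongs to $\mathcal A(\alpha,e)$ by Lemma 4.5, and it is a mixture of i.i.d. stable fields. By Fatou's lemma, the limiting power of a level $\beta$ test against it is at most $\beta$.

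*Sufficiency.* We work along a subsequence on which $\log e_n/\log n\to p$. At any other sample size, we use only the largest box of this subsequence that is contained in $Box(n)$. Along the subsequence, Lemma 4.2 gives $M_n^\alpha=O_{\mathbf P}(n^q)$ for every $q>p$ and every field in $\mathcal A(\alpha,e)$. The proof of Theorem 2.2 then gives row (i).

For row (ii), we let the data choose the confidence level. With $\tilde\alpha_n$ as in (2.1), let $k_n$ be the largest $k\in\{2,\dots,n\}$ such that
$$
\bar\alpha_n(1/k)\le\tilde\alpha_n+1/k .
$$
Set $k_n=2$ if there is no such $k$, and put $\alpha_n^*=\bar\alpha_n(1/k_n)$.

For an ergodic field, $\tilde\alpha_n\to\alpha$ almost surely. Theorem 2.1 then shows that $k_n\to\infty$, and hence that $\limsup_n\alpha_n^*\le\alpha$, almost surely. Since $\bar\alpha_n(1/k)$ is nondecreasing in $k$, we also have, for every fixed $k\ge2$,
$$
\mathbf P(\alpha_n^*<\alpha)\le\mathbf P(k_n<k)+1/k .
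$$
Thus $\mathbf P(\alpha_n^*<\alpha)\to0$. Repeating the proof of Theorem 2.2 with $\alpha_n^*$ in place of $\bar\alpha_n(\beta)$ gives a test of level $0$ on the ergodic null fields, consistent against the ergodic members of $\mathcal A(\alpha,e)$.

For rows (iii) and (iv), suppose that $p\le\alpha d/2$, and reject when
$$
M_n\le\big(e_n^{1/\alpha}+N^{1/2}\big)\log N .
$$
Lemma 4.2, with $1/k\le\alpha/2$, shows that this test is consistent against all of $\mathcal A(\alpha,e)$. Along our subsequence the threshold is $N^{1/2+o(1)}$. A short memory field of any index $\gamma<2$ has maxima of order $N^{1/\gamma}$, by (1.1). The test therefore has level $0$ on all of $H_0$. ∎
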